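# Neurons can trade places without colliding, and every chain of permutation groups occurs in the loss landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relabelling the hidden neurons of a global minimum produces another global minimum, so every permutation has a loss barrier. Brea, Şimşek, Illing and Gerstner showed that once two neurons collide, all permutations of their layer are available at no further cost. We determine what can happen below the first collision. For ReLU networks with one hidden layer, a function on the symmetric group is the barrier function of some teacher-student task if and only if its sublevel sets are subgroups. The task can be chosen so that every permutation point lies arbitrarily far above all the barriers. Up to an arbitrarily small error, the same classification holds for the usual smooth activations, and for tanh networks of any depth. For example, the permutations available at zero loss can form exactly the Mathieu group $M_{24}$, and two layers can be locked so that one can be relabelled cheaply only together with the other.

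## 1 Introduction

The symmetry group $\mathfrak S=S_{n_1}\times\dots\times S_{n_{d-1}}$ of a network with hidden widths $n_1,\dots,n_{d-1}$ carries a global minimum $\theta^*$ to copies $\sigma\theta^*$. Brea et al. [1] joined these copies through *permutation points*, where two neurons of a layer have the same weights. A collision frees one neuron, and this spare neuron suffices to rearrange the whole layer at constant loss. Along their paths, the permutations of a layer therefore become available all at once, and each layer can be treated separately.

Neurons can also move around one another. The permutations that can be carried out below a given loss form a group, which grows with the loss. We ask which chains of groups arise in this way. Can a long cycle be cheaper than every transposition? Can a permutation of one layer be expensive on its own, but cheap when another layer moves too?

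Every chain arises, at any prescribed loss values. The hidden widths are fixed in advance, the student has the architecture of the teacher, and all weights and biases are trainable. We choose only the teacher and the inputs, including their dimension.

Our contributions are: (i) a method that confines the neurons of a layer to the sheets of a prescribed covering of a graph; (ii) an exact classification of barrier functions for one hidden ReLU layer; (iii) a classification up to arbitrarily small error for smooth activations and for deep tanh networks; (iv) a proof that collisions are optimal for one hidden ReLU layer with scalar input.

## 2 Related Work

**Paths that use a spare neuron.** Critical points with duplicated neurons go back to Fukumizu and Amari [2]. Following [1], Şimşek et al. [3] showed that one extra neuron per layer connects the permuted copies of a minimum. Kuditipudi et al. [4] obtained low-loss paths from dropout stability. For two-layer ReLU networks with weight decay, Kim et al. [5] found a width at which the minima are isolated and a width beyond which all permuted copies are connected. In our terms, these results produce the trivial group or the full group.

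**Groups attached to a landscape.** In a square two-layer linear network, the sign of a determinant separates the minima [6], which produces the alternating group. Arjevani and Field [7] study groups that fix a minimum, rather than groups that preserve its basin. Bürgin et al. [8] assign a weight-norm cost to each permutation of a layer whose symmetry has been broken. The idea of keeping only the permutations that are feasible below an energy threshold is due to Longuet-Higgins [9], in molecular physics. Wilson [10] classified the analogous groups for sliding puzzles on graphs, where very few occur.

**Universality.** Training problems can encode arbitrary polynomial systems, with a width that depends on the system [11]. Low-dimensional sections of a large network's loss can approximate arbitrary patterns [12], but a section gives no lower bound on a barrier, since paths can leave it. Neither result prescribes the action of $\mathfrak S$. Our construction is in the spirit of universality for linkages [13], and its disjoint-support constraints resemble complexes of graph colourings [14]. For deep networks we use the identifiability theorem of Vlačić and Bölcskei [15].

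To our knowledge, the possible barrier functions have not been classified before for any nonlinear architecture.

## 3 Preliminaries

Let $f(x;\theta)$ be a fully connected network with input $x\in\mathbb R^{n_0}$, activation $g$, hidden widths $n_1,\dots,n_{d-1}$, one linear output, and biases in every layer. We assume $n:=n_1\ge2$. An element $\sigma\in\mathfrak S$ renames neuron $i$ of layer $k$ as $\sigma^{(k)}(i)$. We abbreviate $\sigma^{(1)}(i)$ to $\sigma(i)$ and put $\mathfrak S'=\{\sigma:\sigma^{(1)}=\mathrm{id}\}$.

A *task* is a teacher $\theta^*$ together with a finite list $D$ of inputs, with repetitions allowed. Its loss is
$$L(\theta)=\sum_{x\in D}\big(f(x;\theta)-f(x;\theta^*)\big)^2 .$$
Our results carry over to the mean squared error by multiplying the output layer by $\sqrt{|D|}$.

The *height* of a continuous path is the maximum of $L$ along it. The *barrier* $B(\sigma)$ is the infimum of the heights of paths from $\theta^*$ to $\sigma\theta^*$. A *collision* is a point where two neurons of a hidden layer have the same incoming weights and bias. Every permutation point of [1] is a collision. Let $C_k$ be the infimum of the heights of paths from $\theta^*$ to a collision in layer $k$.

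We call $\beta:\mathfrak S\to[0,\infty)$ *ultrametric* if
$$\beta(\mathrm{id})=0,\qquad \beta(\sigma\tau)\le\max\{\beta(\sigma),\beta(\tau)\}.$$
Equivalently, $\{\beta\le\ell\}$ is a subgroup for every $\ell\ge0$. If $\beta$ takes the values $0=\beta_0<\dots<\beta_r$, we put $G_j=\{\beta\le\beta_j\}$ and $G_{-1}=\{\mathrm{id}\}$.

## 4 Main results

### 4.1 Constraints on barriers

**Proposition 1.** For every task:

(i) $B$ is ultrametric.

(ii) $B(\sigma)\le C_k$ if $\sigma$ permutes only layer $k$ [1].

(iii) If $g$ is the ReLU, $d=2$ and $n_0=1$, then $B(\sigma)=C_1$ for all $\sigma\ne\mathrm{id}$.

**Proof.** (i) Follow a path to $\sigma\theta^*$, and then the image under $\sigma$ of a path to $\tau\theta^*$.

(ii) At a collision $\theta$, transfer the outgoing weights of one duplicate to the other. The freed neuron can move onto any other neuron and take over its outgoing weights. Such moves lead to $\sigma\theta$ at constant loss. Return along the permuted path.

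(iii) Consider a path from $\theta^*$ to $\sigma\theta^*$. Suppose that no parameter vector $(w_i,b_i)$ meets the ray $\{0\}\times(-\infty,0]$ and that no two become positively proportional. Their angles then stay distinct in an open interval and keep their order, which forces $\sigma=\mathrm{id}$. So one of the two events occurs. A neuron on the ray is silent, so we can set its output weight to zero and move it onto another neuron. Proportional neurons can be rescaled until they coincide. In both cases a collision is reached at constant loss, so $C_1\le B(\sigma)$. ∎

### 4.2 A method to construct collision-free permutation paths

Fix an ultrametric $\beta$. We first realize it on a graph.

Choose sets $\Sigma_j\subset G_j$ such that $\Sigma_j\cup G_{j-1}$ generates $G_j$. Each new generator at least doubles the group, so we may assume $\sum_j|\Sigma_j|\le\log_2|\mathfrak S|$. Call $s\in\mathfrak S$ *elementary* if $s^{(1)}$ is the identity or a transposition $(l\ n)$. Every element of $\mathfrak S$ is a product of $3n$ elementary ones.

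The base graph $Q$ contains a path $o_0,p_1,o_1,\dots,p_r,o_r$ whose edges are labelled $\mathrm{id}$. For each $s\in\Sigma_j$ we attach at $o_j$ an oriented cycle of length $3n$, with elementary labels whose product is $s$. Two coverings of $Q$ are defined as follows, where $a\to a'$ runs over the edges of $Q$ and $s$ is the label of the edge.

- $X$ has vertices $(a,\sigma)$ with $\sigma\in\mathfrak S$, and edges from $(a,\sigma)$ to $(a',\sigma s)$. Its points will be states of the network. The group $\mathfrak S$ acts freely on $X$ by left multiplication. Put $\xi_0=(o_0,\mathrm{id})$.
- $\Gamma$ has vertex set $V=\{(a,l):1\le l\le n\}$, and edges from $(a,l)$ to $(a',s^{-1}(l))$. Its points will be states of one first-layer neuron.

Both are simple graphs without triangles. We place $\Gamma$ in $\mathbb R^V$, with vertex $v$ at the basis vector $e_v$ and with straight edges. A *fibre* is the set of $n$ points of $\Gamma$ over a point of $Q$.

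Define $q_i:X\to\Gamma$ by $q_i(a,\sigma)=(a,\sigma^{-1}(i))$, extended linearly along edges. Then $q(\xi)=(q_1(\xi),\dots,q_n(\xi))$ runs through all orderings of all fibres. Moreover $q_{\sigma(i)}(\sigma\xi)=q_i(\xi)$, and $q(\xi)=q(\xi')$ exactly when $\xi'\in\mathfrak S'\xi$.

Let $\lambda_a$ be the barycentric coordinate of the vertex $a$ on $Q$. For $0=t_0<t_1<\dots<t_r$ put
$$H_t=\sum_{j=1}^r t_j\lambda_{p_j}^2,$$
which we also regard as a function on $X$ and on $\Gamma$.

**Lemma 1.** If $\sigma\in G_j$, some path from $\xi_0$ to $\sigma\xi_0$ has $H_t\le t_j$. If $j\ge1$ and $\sigma\notin G_{j-1}$, every connected subset of $X$ containing $\xi_0$ and $\sigma\xi_0$ contains a vertex over $p_j$ and a vertex of $O_j:=\{(o_j,\tau):\tau\in G_{j-1}\}$.

**Proof.** For the first claim, write $\sigma$ as a word in $\Sigma_0\cup\dots\cup\Sigma_j$ and lift the corresponding closed walk. For the second, let $a\in\{p_j,o_j\}$ and delete the vertices of $X$ over $a$. The component of $\xi_0$ is open and contains $(o_0,\tau)$ only for $\tau\in G_{j-1}$. Its boundary consists of vertices $(a,\tau)$ with $\tau\in G_{j-1}$, and the connected set must meet this boundary. ∎

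The next lemma is where the limited width enters.

**Lemma 2.** Let $u_1,\dots,u_{n'}\in\mathbb R_{\ge0}^V$, with $n'\le n$, each have support contained in an edge of $\Gamma$. Suppose that $\sum_iu_i$ is constant on each fibre of vertices and that its entries sum to $n$. Then $n'=n$ and $(u_1,\dots,u_n)=q(\xi)$ for some $\xi\in X$.

**Proof.** Let $A$ be the set of vertices of $Q$ over which $\sum_i u_i$ is positive. Each support meets a fibre at most once, while the fibre over $a\in A$ has $n$ vertices to be covered. So $n'=n$, and the $u_i$ occupy these vertices bijectively, all with the same value. Hence $A$ is a vertex or an edge, and the supports are its $n$ lifts. Each $u_i$ has entries summing to $1$, so the $u_i$ form a fibre. ∎

### 4.3 Characterization of barriers in ReLU networks

**Theorem 1.** Let $g$ be the ReLU and $d=2$. A function $\beta:S_n\to[0,\infty)$ is the barrier function of a task if and only if it is ultrametric. Given $M>0$, the task can be chosen with input dimension $O(n^3\log n)$ and such that every network with $n-1$ hidden neurons has loss above $M$. In particular, every permutation point has loss above $M$.

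**Proof sketch** (full proof in Appendices A and B). Give neuron $i$ the weight vector $q_i(\xi)$. On many inputs the output does not depend on $\xi$, and by Lemma 2 finitely many of them force a student with positive output weights to be of this form. Repeating these inputs confines low-loss paths to a thin neighbourhood of $X$. One further input for each $j$ creates the height function $H_t$, and a fixed-point argument tunes $t$ to make the barriers exact.

**Corollary.** For every subgroup $G\le S_n$ there is a ReLU task in which a zero-loss path joins $\theta^*$ to $\sigma\theta^*$ exactly when $\sigma\in G$.

To see this, take $\beta=0$ on $G$ and $\beta=1$ elsewhere. The group may be generated by an $n$-cycle, or be $M_{24}\le S_{24}$. With $G=S_n$, all permuted minima are connected at zero loss although no neuron can be spared.

### 4.4 Smooth activations and deep networks

Suppose $g$ has a finite limit at $-\infty$. Replacing $g$ by $\pm(g-g(-\infty))$ amounts to an equivariant change of parameters that preserves collisions. We call $g$ *tail-regular* if it is real analytic, grows at most polynomially, and after such a replacement satisfies two conditions:

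- $g>0$ and $g'>0$ on some half-line $(-\infty,z_0]$;
- there are $\rho_R>0$ with $g(-R+\rho_Rz)/g(-R)\to e^z$ locally uniformly as $R\to\infty$.

Examples are the logistic function, softplus and SiLU ($\rho_R=1$), tanh ($\rho_R=1/2$), GELU ($\rho_R=1/R$) and erf ($\rho_R=1/(2R)$).

**Theorem 2.** Let $d=2$ and $g$ be tail-regular, or let $d\ge2$ be arbitrary and $g=\tanh$. Fix any hidden widths with $n_1\ge2$. For every ultrametric $\beta$ on $\mathfrak S$ and all $\varepsilon,M>0$, there is a task with
$$|B(\sigma)-\beta(\sigma)|\le\varepsilon\quad\text{for all }\sigma\in\mathfrak S,\qquad C_k\ge M\quad\text{for all }k .$$

**Proof sketch** (full proof in Appendices A and C). Far in the tail of $g$, the first layer computes small exponentials, and the remaining layers act on them almost linearly. Inputs in this regime confine the first layer to a fibre of $\Gamma$, whatever the deeper layers do. Further input coordinates let the first layer present test points that vary with its position. These test points force the deeper layers to follow a prescribed motion.

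For example, take two hidden layers of equal width, and let $\beta$ vanish on the diagonal of $S_n\times S_n$ and equal $1$ elsewhere. Permuting either layer alone costs at least $1-\varepsilon$. Applying the same permutation to both costs at most $\varepsilon$.

## 5 Discussion

Permutation points give an upper bound on the cost of relabelling neurons. The bound is exact for one hidden ReLU layer with scalar input. In high dimension it can be arbitrarily loose, and the ultrametric inequality is the only general law relating the barriers.

Our tasks are designed, and we make no claim about typical data. The effect does not depend on exact coincidences among the inputs, however. The proofs confine low-loss paths to a compact set whose boundary has high loss, so small perturbations of the inputs change the barriers only slightly.

Three questions remain open: the least input dimension for which Theorem 1 holds, whether $\varepsilon$ can be removed from Theorem 2, and the classification for deep ReLU networks.

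## Appendix A: From the graph to the landscape

Let $\Omega$ be an open invariant subset of a Euclidean space on which $\mathfrak S$ permutes coordinates. Let $Z\subset\Omega$ be compact, and let $K\subset\Omega$ be a compact neighbourhood of $Z$. Let $\iota:X\to Z$ be continuous and equivariant, and let $\pi:Z\to X$ be continuous with $\pi\circ\iota=\mathrm{id}$. Consider continuous functions $L_m$ on $\Omega$ such that:

**(A)** $L_m\circ\iota\to H_t$ uniformly.

**(B)** If, along a subsequence, $\eta_m\in K$, $\eta_m\to\eta$ and $L_m(\eta_m)\le\ell$, then $\eta\in Z$ and $H_t(\pi\eta)\le\ell$.

Let $B_m$ be the barrier function of $L_m$ at $\iota\xi_0$.

**Lemma 3.** Fix $M>0$.

(i) For large $m$, $L_m>M$ on $\partial K$. Hence paths of height at most $M$ from $\iota\xi_0$ stay in the interior of $K$.

(ii) $B_m(\sigma)\to t_j$ for $\sigma\in G_j\setminus G_{j-1}$.

(iii) Let $j\ge1$ and $\sigma\notin G_{j-1}$, and let $U$ be an open neighbourhood of $\pi^{-1}(O_j)$. For large $m$, every path of height at most $M$ from $\iota\xi_0$ to $\sigma\iota\xi_0$ meets $U$.

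**Proof.** If (i) failed, (B) would give a point of $Z\cap\partial K$. Lemma 1 and (A) give the upper bound in (ii).

Now let $j\ge1$ and $\sigma\notin G_{j-1}$. Suppose that for infinitely many $m$ we are given a path of height at most $\ell$ from $\iota\xi_0$ to $\sigma\iota\xi_0$. By (i) these paths eventually lie in $K$. A subsequence of their images converges in Hausdorff distance to a compact connected set $Y$ containing both endpoints. By (B), $Y\subset Z$ and $H_t\le\ell$ on $\pi(Y)$. Lemma 1 applied to $\pi(Y)$ shows that $\ell\ge t_j$ and that $Y$ meets $\pi^{-1}(O_j)$. The first conclusion completes (ii). The second shows that the given paths cannot all avoid $U$, which proves (iii). ∎

## Appendix B: Proof of Theorem 1

Necessity is Proposition 1(i). For sufficiency, take the input space $\mathbb R^V$, where $|V|=O(n^3\log n)$, and write
$$f(x)=c+\sum_i\alpha_i(w_i\cdot x+b_i)_+ .$$
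Let $\Omega$ be the space of networks with $n$ neurons and all $\alpha_i=1$. Let $\iota(\xi)$ have $w_i=q_i(\xi)$ and $b_i=c=0$. Put $Z=\iota(X)$, $\pi=\iota^{-1}$ and $\theta^*=\iota\xi_0$.

### B.1 Inputs that confine the student

A *transversal* is a set $T\subset V$ with one vertex over each vertex of $Q$. Let $D_0$ consist of $0$ and of $x$ and $2x$ for each $x$ in the table.

| | input $x$ | teacher output |
|---|---|---|
| (a) | $-\mathbf 1$, and $-e_v$ for $v\in V$ | $0$ |
| (b) | $\mathbf 1_T$ for a transversal $T$ | $1$ |
| (c) | $\mathbf 1_T-e_v$, with $v$ neither in $T$ nor adjacent to $T$ | $1$ |
| (d) | $x(y)$ for $y\in\{\frac12,1,\frac32,\dots,n-\frac12\}$ | $\sum_{l<n}(y-l)_+$ |

Here $x(y)$ has entry $y-l$ at $(a,l)$ for $l<n$, and entry $0$ at $(a,n)$.

None of these inputs has opposite signs at the two ends of an edge of $\Gamma$. For (d), this holds because the labels are elementary. Therefore
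$$f(x;\iota\xi)=\sum_a\lambda_a(\xi)\sum_{l}(x_{(a,l)})_+ .$$
The inner sum equals the tabulated output for every $a$. So the loss $L_0$ on $D_0$ vanishes on $Z$.

**Lemma 4.** A network with at most $n$ neurons, all $\alpha_i=1$, and $L_0=0$ has exactly $n$ neurons and lies in $Z$.

**Proof.** For each $x$ in the table, $f(0)+f(2x)=2f(x)$. Each neuron is convex, so each is affine on the segment $[0,2x]$. A neuron with $b_i\neq0$ therefore agrees on this segment with the affine function that it computes near $0$. Since $f(0)=0$, on $D_0$ we have
$$f(x)=\sum_{i\in I}(w_i\cdot x)_++\Lambda\cdot x,\qquad I=\{i:b_i=0\},\quad\Lambda=\sum_{b_i>0}w_i .$$

By (a), $f(-\mathbf 1)=\sum_vf(-e_v)$. This is equality in the subadditivity of $(\cdot)_+$, so no $w_i$ with $i\in I$ has entries of both signs. Put $u_i=|w_i|$ entrywise, and let $I_-$ index those $w_i$, $i\in I$, that have a negative entry. Using $(-z)_+=z_+-z$, we obtain on $D_0$
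$$f(x)=\sum_{i\in I}(u_i\cdot x)_++\Lambda'\cdot x,\qquad\Lambda'=\Lambda-\sum_{i\in I_-}u_i .$$
The equations $f(-e_v)=0$ give $\Lambda'=0$.

By (b), $\sum_iu_i\cdot\mathbf 1_T=1$ for every transversal. Varying $T$ over one vertex of $Q$ shows that $\sum_iu_i$ is constant on fibres. Its entries then sum to $n$.

Let $v\neq v'$ be non-adjacent. The vertex $v$ and its neighbours occupy at most one point of each fibre. As $n\ge2$, some transversal $T\ni v'$ avoids them. By (b) and (c),
$$\sum_i(u_i\cdot\mathbf 1_T-u_{iv})_+=\sum_iu_i\cdot\mathbf 1_T ,$$
which forces $u_{iv}u_{iv'}=0$ for every $i\in I$. So each support is a clique, and is therefore contained in an edge.

Lemma 2 gives $|I|=n$ and $(u_i)=q(\xi)$. Then $\Lambda=0$, so $\Lambda'=0$ implies $I_-=\emptyset$. Finally, $c=f(0)=0$. ∎

**Lemma 5.** There is $\kappa>0$ such that every network with $n-1$ neurons, with output weights of any sign, has $L_0\ge\kappa$.

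**Proof.** Suppose first that $L_0=0$. By (d), the function $y\mapsto f(x(y))$ has a positive second difference at $l-\frac12,\,l,\,l+\frac12$ for each $l<n$. So some neuron with $\alpha_i>0$ has its kink in $(l-\frac12,l+\frac12)$. These $n-1$ intervals are disjoint, so all $\alpha_i$ are positive. Rescaling to $\alpha_i=1$ contradicts Lemma 4.

Next, absorb $|\alpha_i|$ into $(w_i,b_i)$, and fix the signs of the $\alpha_i$ and the activation pattern on $D_0$. The resulting output vectors form a polyhedral cone. The set of all output vectors is a finite union of such cones, so it is closed. It misses the teacher's output vector and thus has positive distance from it. ∎

### B.2 Tuning the barriers

Choose $\varepsilon>0$ with $\beta_j-\beta_{j-1}>4\varepsilon$ for $1\le j\le r$, and enlarge $M$ so that $M>\beta_r+2\varepsilon$. Let $t$ range over the box $\mathcal T=\prod_{j=1}^r[\beta_j-\varepsilon,\beta_j+\varepsilon]$.

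Take $m$ copies of $D_0$ and add the inputs
$$x_j=\mathbf 1+\sqrt{t_j}\,e_{(p_j,1)},\qquad j=1,\dots,r .$$
Call the loss $L_{m,t}$. Since $f(x_j;\iota\xi)=n+\sqrt{t_j}\,\lambda_{p_j}(\xi)$, we have $L_{m,t}\circ\iota=H_t$. In particular, the barrier vanishes on $G_0$.

Let $m\kappa>M$. Then every network with $n-1$ neurons has loss above $M$. Along a path of height at most $M$ from $\theta^*$, no $\alpha_i$ can vanish, so the path can be rescaled into $\Omega$. It therefore suffices to compute barriers in $\Omega$.

On $Z$, all preactivations at the inputs $x_j$ are at least $1$. Choose a compact neighbourhood $K$ of $Z$ on which they stay positive for all $t\in\mathcal T$. Around each point $z\in\iota(O_j)$, choose an open ball in $K$ on which every preactivation on $D_0$ that is nonzero at $z$ keeps its sign. Along each radius of this ball, all outputs are affine, and the residuals vanish at $z$. Hence every point of the ball is joined to $z$ by a segment of non-increasing loss. Let $U_j$ be the union of these balls.

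Conditions (A) and (B) hold for $L_{m,t^m}$ whenever $t^m\to t$. Since $\mathcal T$ is compact, the conclusions of Lemma 3 hold uniformly in $t$. Fix $m$ so large that, for all $t\in\mathcal T$, part (i) holds, part (iii) holds with $U=U_j$, and the barrier function $B_t$ satisfies
$$|B_t(\sigma)-t_j|\le\varepsilon\qquad(\sigma\in G_j\setminus G_{j-1}).\tag{1}$$

We claim that $B_t$ is constant on $G_j\setminus G_{j-1}$ for $j\ge1$. Take $\sigma$ in this set and $B_t(\sigma)<\ell<M$. Let $P$ be the path component of $\theta^*$ in $\{L_{m,t}\le\ell\}$. By (1) and the choice of $\varepsilon$, the stabilizer of $P$ contains $G_{j-1}$.

By Lemma 3(iii), $P$ meets $U_j$, so it contains a point $z=\iota(o_j,\tau)$ with $\tau\in G_{j-1}$. The cycles at $o_j$ lift to paths of zero loss. Thus $P$ contains $\iota(o_j,\tau s)=\tau s\tau^{-1}z$ for every $s\in\Sigma_j$. The stabilizer of $P$ therefore contains $\tau s\tau^{-1}$, hence $s$, hence all of $G_j$. So $B_t\le\ell$ on $G_j$. Letting $\ell\downarrow B_t(\sigma)$ proves the claim.

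Call the constant $h_j(t)$. It is continuous in $t$, because the infimum can be restricted to paths in $K$, and $L_{m,t}(\eta)$ is uniformly continuous on $\mathcal T\times K$. By (1), the map
$$t\mapsto\big(\beta_j+t_j-h_j(t)\big)_{j=1}^r$$
sends $\mathcal T$ to itself. Brouwer's theorem gives a fixed point, and there $B_t=\beta$. ∎

## Appendix C: Proof of Theorem 2

Normalize $g$ as in Section 4.4, so that tanh becomes $1+\tanh$. Put $H=H_t$ with $t_j=\beta_j$.

### C.1 The deeper layers

Let $\varphi$ collect the parameters of layers $2,\dots,d$, except the output bias. Let $F_\varphi:\mathbb R^n\to\mathbb R$ be the function that these layers compute from the first-layer activations, shifted so that $F_\varphi(0)=0$.

Let $\Phi$ be the set of $\varphi$ with all weights positive and no collisions. It is a convex open set minus finitely many subspaces of codimension at least two, so it is path-connected. For $\varphi\in\Phi$, all partial derivatives of $F_\varphi$ are positive, and we put $\alpha_i(\varphi)=\partial_iF_\varphi(0)$. The group $\mathfrak S'$ acts freely on $\Phi$: if $\sigma\ne\mathrm{id}$ fixed $\varphi$, the first layer that it permutes would contain a collision.

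Choose a continuous equivariant map $\xi\mapsto\varphi(\xi)$ from $X$ to $\Phi$. To do so, assign a value to one lift of each vertex of $Q$ and extend by the group action, then do the same with a connecting path for each edge.

**Lemma 6.** Let $\varphi,\varphi'\in\Phi$ and $b\in\mathbb R^n$. If $F_{\varphi'}(g(z+b))=F_\varphi(g(z))$ on a nonempty open set of $z\in\mathbb R^n$, then $b=0$ and $\varphi'\in\mathfrak S'\varphi$.

**Proof.** By analyticity, the identity holds on all of $\mathbb R^n$.

If $d=2$, sending all coordinates but one to $-\infty$ gives $\alpha_i(\varphi')g(z+b_i)=\alpha_i(\varphi)g(z)$. If $b_i\ne0$, translation by $|b_i|$ multiplies $g$ by a positive constant. This constant exceeds $1$ because $g(-\infty)=0$, which contradicts polynomial growth. So $b=0$ and $\varphi'=\varphi$.

For tanh we use the theorem of [15]. It concerns tanh networks on directed acyclic graphs with nonzero weights, in which every neuron feeds into the output and no two neurons with the same parents have equal or opposite vectors of weights and bias. It states that two such networks computing the same function differ only by relabelling hidden neurons and flipping their signs.

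After absorbing constants into the biases, both sides of our identity are such networks, with first-layer neurons $\tanh(z_i+b_i)$ and $\tanh(z_i)$ respectively. Positivity of the weights excludes sign flips, layer by layer. The relabelling fixes the first layer, since its $i$-th neuron has the single parent $z_i$. ∎

### C.2 Probes

A *probe* is a continuous function $z:\Gamma\to\mathbb R$ for which the number
$$y=F_{\varphi(\xi)}\big(g(z(q(\xi)))\big)$$
does not depend on $\xi$. Here $z$ and $g$ are applied entrywise.

Put $y_0=\min_{\xi,i}F_{\varphi(\xi)}(g(z_0)e_i)>0$. Fix $\xi$, and let $\zeta\in(-\infty,z_0)^n$ satisfy $y:=F_{\varphi(\xi)}(g(\zeta))<y_0$. Such $\zeta$ form a nonempty open set. We claim that some probe has $z(q(\xi))=\zeta$.

Extend $\zeta$ from this fibre to a continuous function on $\Gamma$. On each fibre, add the unique constant for which all values are below $z_0$ and the output equals $y$. This constant exists and varies continuously, because the output increases strictly from $0$ to at least $y_0$ as the largest value rises from $-\infty$ to $z_0$. By equivariance, it depends only on the fibre. It vanishes on the fibre we started from, which proves the claim.

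Write $\nu=(\varphi,b)$ and $\nu(\xi)=(\varphi(\xi),0)$. Choose $\delta>0$ so that the closed $\delta$-balls around all $\nu(\xi)$ lie in $\Phi\times\mathbb R^n$, and so that $|\nu(\sigma\xi)-\nu(\xi)|>\delta$ for all $\xi$ and all $\sigma\in\mathfrak S'\setminus\{\mathrm{id}\}$.

Consider the compact set of pairs $(\xi,\nu)$ with $\delta/2\le|\nu-\nu(\xi)|\le\delta$. For each pair, Lemma 6 and the claim give a probe with $F_\varphi(g(z(q(\xi))+b))\ne y$. This condition is open in $(\xi,\nu)$. So there are finitely many probes $z_p$, with values $y_p$, such that
$$|\nu-\nu(\xi)|\le\delta\ \text{ and }\ F_\varphi\big(g(z_p(q(\xi))+b)\big)=y_p\text{ for all }p\quad\Longrightarrow\quad|\nu-\nu(\xi)|<\delta/2.\tag{2}$$

### C.3 A limiting model

For $u\in\Gamma$ and $v\in V$, let $\bar u_v$ be the mean of the entries of $u$ over the fibre of $v$. Define $w:\Gamma\to\mathbb R^N$, with coordinates indexed by $0$, $*$, the vertices $v$ and the probes $p$, by
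$$w_0=1,\qquad w_*=\log(1+\sqrt H/n),\qquad w_v(u)=\log(1+u_v-\bar u_v),\qquad w_p=z_p .$$
Then $\sum_ve^{w_v(u)}=|V|$ on $\Gamma$.

The coordinates $w_v$ already determine $u$. Indeed, if they agree at $u$ and $u'$, then $u-u'$ is constant on each fibre. It has at most one positive and one negative entry there, and $n\ge2$, so it vanishes.

Let $\Omega$ consist of the points $\eta=((w_i,\mu_i)_{i\le n},c,\nu)$ with $w_i\in\mathbb R^N$, $\mu_i>0$, $c\in\mathbb R$ and $\nu\in\Phi\times\mathbb R^n$. Let $Z$ be the set of $\eta$ such that, for some $\xi$,
$$w_i=w(q_i(\xi)),\qquad\mu_i=1,\qquad c=0,\qquad|\nu-\nu(\xi)|\le\delta/2 .$$
By the choice of $\delta$, this $\xi$ is unique, and we call it $\pi(\eta)$. The map $\pi$ has compact graph and is therefore continuous. Let $\iota(\xi)$ be the point of this form with $\nu=\nu(\xi)$.

Let $K$ be the set of $\eta$ such that, for some $\xi$,
$$|w_i-w(q_i(\xi))|\le\delta',\qquad|\mu_i-1|\le\tfrac12,\qquad|c|\le1,\qquad|\nu-\nu(\xi)|\le\tfrac34\delta .$$
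By compactness, we can choose $0<\delta'<\frac12$ with two properties. First, the $w_i$ are distinct throughout $K$. Second, if $|w(q_i(\xi'))-w(q_i(\xi))|\le\delta'$ for all $i$, then $|\nu(\sigma\xi')-\nu(\xi)|\le\delta/4$ for some $\sigma\in\mathfrak S'$.

Define the functions
$$E_x(\eta)=c+\sum_i\mu_ie^{w_i\cdot x},\qquad J_p(\eta)=F_\varphi\big(g(w_{1p}+b_1),\dots,g(w_{np}+b_n)\big).$$
On $\iota(X)$ we have $E_{e_*}=n+\sqrt H$ and
$$E_0=n,\qquad E_{\pm e_0}=ne^{\pm1},\qquad E_{e_v}=n,\qquad J_p=y_p .\tag{3}$$

Let $x_1=-e_0,x_2,x_3,\dots$ be dense in the open cone $\{x:x\cdot w(u)<0\text{ for all }u\in\Gamma\}$. Choose $A_m\ge m$ so large that $m\sum_{j\le m}\max_{\iota(X)}E_{A_mx_j}^2\le1/m$. Let $\Delta$ subtract the value at $\iota\xi_0$, and put
$$\tilde L_m=(\Delta E_{e_*})^2+m\Big[\sum_{x\in\{0,\pm e_0\}\cup\{e_v:v\in V\}}(\Delta E_x)^2+\sum_p(\Delta J_p)^2+\sum_{j\le m}(\Delta E_{A_mx_j})^2\Big].$$
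Condition (A) holds by construction.

To verify (B), let $\eta_m\to\eta$ in $K$ with $\tilde L_m(\eta_m)\le\ell$. Then $\eta$ satisfies (3), and $E_{A_mx_j}(\eta_m)\to0$ for each $j$. We proceed in four steps.

1. *Each $w_i$ lies in the convex hull of $w(\Gamma)$.* Since $w_{i0}\ge\frac12$ on $K$, the case $j=1$ gives $c=0$. Then (3) gives $\sum_i\mu_i\cosh(w_{i0}-1)=n=\sum_i\mu_i$, so $w_{i0}=1$. Also $w_i\cdot x_j\le0$ for all $j$, since otherwise $E_{A_mx_j}(\eta_m)\to\infty$. The set $w(\Gamma)$ is compact and lies in the hyperplane $\{w_0=1\}$, so the separation theorem gives the assertion.

2. *Each $w_i$ lies in $w(\Gamma)$.* By convexity, $\sum_ve^{w_{iv}}\le|V|$. Summing the equations $E_{e_v}=n$ gives $\sum_i\mu_i\sum_ve^{w_{iv}}=n|V|$, so equality holds for every $i$. By strict convexity, all points in a convex combination representing $w_i$ have the same coordinates $w_v$, and so they coincide. Thus $w_i=w(u_i)$ with $u_i\in\Gamma$.

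3. *The $u_i$ form a fibre.* The equations $E_{e_v}=n$ now say that $\sum_i\mu_iu_i$ is constant on fibres. Its entries sum to $n$. Lemma 2, applied to the vectors $\mu_iu_i$, gives $\mu_i=1$ and $(u_i)=q(\xi')$ for some $\xi'$.

4. *The deeper layers follow.* By the choice of $\delta'$, we can replace $\xi'$ by an $\mathfrak S'$-translate with $|\nu-\nu(\xi')|\le\delta$. Then (2) and (3) give $\eta\in Z$.

Finally, $H(\pi\eta)=(\Delta E_{e_*})^2(\eta)\le\ell$. This proves (B).

### C.4 Realization by a network

Take $n_0=N+1$ and, for large $R$, put $\gamma=g(-R)$. Assign to $\eta\in\Omega$ the network $\Theta_R(\eta)$ whose $i$-th first-layer neuron has bias $b_i$ and weight vector $(w_i,\omega_i)$, where
$$\omega_i=-R-b_i+\rho_R\log\frac{\mu_i}{\alpha_i(\varphi)} .$$
Its deeper layers have parameters $\varphi$, with the output bias chosen so that they compute $F_\varphi+\gamma c$. The map $\Theta_R$ is an equivariant homeomorphism from $\Omega$ onto the open subset $\{\varphi\in\Phi\}$ of the full parameter space. The teacher is $\theta^*=\Theta_R(\iota\xi_0)$.

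On the input $(\rho_Rx,1)$, tail-regularity shows that neuron $i$ has activation
$$\gamma\,\frac{\mu_i}{\alpha_i(\varphi)}\,e^{w_i\cdot x}\,(1+o(1))$$
as $R\to\infty$, uniformly on $K$. Since $\gamma\to0$ and $F_\varphi(h)=\sum_i\alpha_i(\varphi)h_i+O(|h|^2)$, we obtain
$$\gamma^{-1}f\big((\rho_Rx,1);\Theta_R\eta\big)\to E_x(\eta),\qquad f\big((e_p,0);\Theta_R\eta\big)\to J_p(\eta),$$
uniformly on $K$.

For each term $(\Delta E_x)^2$ of $\tilde L_m$ with coefficient $\kappa\in\{1,m\}$, take $\lceil\kappa/\gamma^2\rceil$ copies of the input $(\rho_Rx,1)$. For each probe, take $m$ copies of $(e_p,0)$. If $R=R_m$ is large enough, the loss $L_m=L\circ\Theta_R$ of this task differs from $\tilde L_m$ by at most $1/m$ on $K$. So $L_m$ satisfies (A) and (B).

By Lemma 3(i), for large $m$ no path of height at most $M$ from $\theta^*$ reaches $\Theta_R(\partial K)$. Every such path in the full parameter space therefore stays in $\Theta_R(K)$, which contains no collision. Thus $C_k\ge M$ for all $k$. We may assume $M>\beta_r+\varepsilon$, so the barriers can be computed inside $K$. Lemma 3(ii) then gives $|B-\beta|\le\varepsilon$ for large $m$. ∎
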